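# Zero Duality Gap for Quadratic Equilibrium Problems on Bounded Sets with Finitely Many Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in a real Hilbert space whose feasible set is non-empty, bounded and defined by finitely many convex quadratic inequalities. The bifunction is a continuous function of finitely many quadratic polynomials, convex in its second argument and zero on the diagonal. We prove that the Fenchel dual has optimal value zero, so that arbitrarily good approximate solutions exist. No monotonicity, weak continuity or norm compactness is assumed. The conclusion fails for a cubic bifunction on a ball, and for a quadratic bifunction on a suitable closed bounded convex set. The proof rests on a continuation theorem for approximate zeros that needs no Fredholm hypothesis.

**Key words:** approximate fixed points, duality gap, equilibrium problems, Ky Fan inequality, quadratic games, topological degree

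## 1. Introduction

Let $H$ be a real Hilbert space. This paper deals with the equilibrium problem of Blum and Oettli [7],

$$\text{(EP): find } x\in K \text{ with } f(x,y)\geqslant 0 \text{ for every } y\in K, \tag{1}$$

for data built from quadratic polynomials. Throughout, polynomials and affine maps are assumed continuous. A real function is *of quadratic type* if it has the form $\Phi(q_1,\dots,q_m)$, where the $q_j$ are polynomials of degree at most two and $\Phi:\mathbb R^m\to\mathbb R$ is continuous. Our hypotheses are:

**Q1:** The set $K=\{x\in H: h_1(x)\leqslant0,\dots,h_k(x)\leqslant0\}$ is non-empty and bounded, and the $h_i$ are convex and of quadratic type. Some point of $K$ satisfies strictly those constraints, if any, that are not polynomials.

**Q2:** The function $f:H\times H\to\mathbb R$ is of quadratic type. For each $x\in K$, $f(x,x)=0$ and $f_x:=f(x,\cdot)$ is convex.

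Martínez-Legaz and Sosa [16] associated with (EP) the dual problem

$$\text{(D): maximize } g(x^*):=\inf_{y\in K}\langle x^*,y\rangle-\inf_{x\in K}f_x^*(x^*), \tag{2}$$

where $f_x^*$ is the Fenchel conjugate of $f_x$. They showed that $g\leqslant0$, and that $\sup g=0$ exactly when (EP) has an *$\epsilon$-solution* for every $\epsilon>0$. This means a point $x\in K$ with $f_x\geqslant-\epsilon$ on $K$. We speak of a *duality gap* when $\sup g<0$. Convex minimization problems with finite value have no gap, but Ref. [16] does not say which other data exclude one. A related dual, in finite dimension, is studied in Ref. [6].

A gap is usually excluded by an existence theorem. In infinite dimension these rely on compactness, on continuity properties in the weak topology, or on some form of monotonicity [7, 8, 10, 13, 19]. Consider the variational inequality

$$f(x,y)=\langle F(x),y-x\rangle \tag{3}$$

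on a ball, with $F(x)=Ax+b$. The weak continuity hypotheses of Fan [10] and of Brezis, Nirenberg and Stampacchia [8] then force $A$ to be the sum of a monotone and a compact operator. Norm continuity alone is not enough, since an infinite-dimensional ball has Lipschitz self-maps without approximate fixed points [5, 15].

We prove that Q1 and Q2 by themselves exclude a gap (Theorem 4.2). For instance, $A$ above may be any bounded operator. Likewise, every quadratic game on finitely many Hilbert balls, with each cost convex in the player's own strategy, has $\epsilon$-Nash equilibria. There is also a finite-dimensional consequence: for affine variational inequalities with bounded data on a product of $k$ unit balls, the number of evaluations needed to find an $\epsilon$-solution is bounded independently of the dimension (Proposition 4.3).

Unlike the classical theorems, ours restricts the feasible set. Theorem 5.1 shows that some restriction is unavoidable, and that degree two cannot be raised to three. In finite dimension, Anagnostides, Panageas and Yan [1] found the same threshold for the computational complexity of (3) on one Euclidean ball.

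Our main tool, Theorem 3.1, is a Leray–Schauder principle for approximate zeros of combinations of finitely many affine maps with bounded continuous coefficients. The closest earlier results we know are the degree theories of Fitzpatrick and Pejsachowicz [11] and of Benevieri and Furi [4], which require Fredholm operators of index zero. We borrow their finite-dimensional reduction. Where the Fredholm property breaks down, we leave the domain along approximate null vectors. This is a parametrized form of the device used for the "hard case" of the trust region problem [18] and in Ref. [1].

## 2. Preliminaries

For a closed convex set $C\subset H$, we write $P_C$ for the metric projection and $N_C$ for the normal cone. The closed ball of radius $R$ about the origin is $B_R$. We use three known facts.

**F1** [16, Theorems 3.1 and 3.2]. Let $K$ be non-empty and convex. Suppose that $f(x,x)=0$ and that $f_x$ is finite, convex and continuous for each $x\in K$. Then $\sup g=0$ if and only if $\epsilon$-solutions exist for all $\epsilon>0$. If (EP) has a solution, this supremum is attained.

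**F2** [14, Chapter IV, §5]. A bounded operator $M$ between Banach spaces is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Equivalently, it is bounded below on a closed subspace of finite codimension. In that case, every bounded sequence $(z_n)$ with $(Mz_n)$ convergent has a convergent subsequence. These operators form an open set on which the index is locally constant.

**F3** (homotopy invariance of the degree mod 2; see [12, Chapter 5]). Let $W$ be an open, relatively compact subset of a smooth $d$-dimensional manifold, orientable or not. Let $\Psi:[0,1]\times\overline W\to\mathbb R^d$ be continuous, with no zero on $[0,1]\times\partial W$. Suppose that $\Psi(0,\cdot)$ is smooth on $W$ and has exactly one zero, at which its derivative is invertible. Then $\Psi(1,\cdot)$ has a zero.

By a *test function* we mean a function

$$\beta(x,y)=\max_{1\leqslant j\leqslant m}|\langle a_j(x),y-x\rangle|, \tag{4}$$

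where $a_1,\dots,a_m:H\to H$ are affine. The maximum of two test functions is again one.

**LEMMA 2.1.** *Let $D\subset H$ be bounded and let $f$ be of quadratic type, with $f(x,x)=0$ and $f_x$ quasiconvex for each $x\in D$. For every $\epsilon>0$ there is a test function $\beta$ such that $f(x,y)\geqslant-\epsilon$ whenever $x,y\in D$ and $\beta(x,y)<1$.*

*Proof.* Write $f=\Phi(q_1,\dots,q_m)$, and let $a_j(x)$ be the gradient of $q_j(x,\cdot)$ at $x$. Since $q_j$ has degree at most two, $a_j$ is affine and

$$q_j(x,y)-q_j(x,2x-y)=2\langle a_j(x),y-x\rangle .$$

The function $\Phi$ is uniformly continuous on bounded sets. Hence, if $\beta$ is a large enough multiple of (4), then $x,y\in D$ and $\beta(x,y)<1$ imply $|f(x,y)-f(x,2x-y)|\leqslant\epsilon$. By quasiconvexity, one of these two values is at least $f(x,x)=0$. So $f(x,y)\geqslant-\epsilon$. □

**LEMMA 2.2.** *Assume Q1. For all $R,\eta>0$ there is a test function $\beta$ such that $\beta(x,y)\geqslant1$ whenever $y\in K$, $x\in B_R$ and $d(x,K)\geqslant\eta$.*

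*Proof.* Let $Y$ be the closed affine hull of $K$, and let $J$ be the set of indices $i$ for which $h_i$ vanishes on all of $K$. By Q1 these $h_i$ are polynomials. They therefore vanish on every line through two points of $K$, and hence on $Y$. Put

$$h:=\max\big(\{-1\}\cup\{h_i:i\notin J\}\big),$$

so that $K=\{x\in Y:h(x)\leqslant0\}$. Each $h_i$ with $i\notin J$ is negative somewhere on $K$. Averaging such points gives $x_0\in K$ with $\sigma:=-h(x_0)>0$.

If $x\in Y$ and $h(x)>0$, then $x_0+\frac{\sigma}{\sigma+h(x)}(x-x_0)$ lies in $K$. Consequently the function

$$\tilde h(x):=\max\{h(P_Yx),\|x-P_Yx\|\}$$

satisfies $d(x,K)\leqslant(1+\|x-x_0\|/\sigma)\,\tilde h(x)$ on $H$. It is convex, of quadratic type, and zero on $K$. Thus, for some $c>0$, we have $\tilde h(y)-\tilde h(x)\leqslant-c$ for all $x,y$ as in the statement. Apply Lemma 2.1 to this bifunction, with $D=B_R\cup K$ and $\epsilon=c/2$. □

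**LEMMA 2.3.** *Let $K\subset H$ be closed and convex, and let $F:K\to H$ be Lipschitz. If (3) has $\epsilon$-solutions for all $\epsilon>0$, then there are $z_n\in K$ and $u_n\in N_K(z_n)$ with $F(z_n)+u_n\to0$.*

*Proof.* Let $x_n$ be a $1/n$-solution. Put $z_n:=P_K(x_n-F(x_n))$ and $u_n:=x_n-F(x_n)-z_n\in N_K(z_n)$. From $\langle u_n,x_n-z_n\rangle\leqslant0$ we get

$$\|x_n-z_n\|^2\leqslant\langle F(x_n),x_n-z_n\rangle\leqslant1/n.$$

Hence $F(z_n)+u_n=F(z_n)-F(x_n)+x_n-z_n\to0$. □

## 3. The Continuation Theorem

In this section $X$ is any real Banach space. A map $G$ from a subset of $X$ into $X$ is *of finite type* if

$$G(x)=\sum_{j=1}^m\phi_j(x)a_j(x),$$

where the $a_j:X\to X$ are affine and the real functions $\phi_j$ are bounded and norm continuous. Nothing beyond boundedness is required of the linear parts of the $a_j$.

**THEOREM 3.1.** *Let $U\subset X$ be a bounded open set containing $0$, and let $G:\overline U\to X$ be of finite type. If*

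$$\delta:=\inf\{\|(1-t)x+tG(x)\|:x\in\partial U,\ 0\leqslant t\leqslant1\}>0, \tag{5}$$

*then $\inf_{x\in U}\|G(x)\|=0$.*

*Proof.* Fix $\epsilon\in(0,\delta)$ and $R>\sup_{x\in U}\|x\|$. Put $a_0(x):=x$ and $n:=m+1$, and give $\mathbb R^n$ the maximum norm $|\cdot|$. For $\lambda\in\mathbb R^n$ write

$$\sum_{j=0}^m\lambda_ja_j(x)=M(\lambda)x+b(\lambda).$$

Both $M$ and $b$ are linear in $\lambda$, so $\|M(\lambda)\|\leqslant L|\lambda|$ for some $L>0$. Set

$$\phi(t,x):=(1-t,t\phi_1(x),\dots,t\phi_m(x)),\qquad e:=(1,0,\dots,0),$$

and choose $\kappa>\sup|\phi|$. Then $\phi(0,x)=e$, $M(e)=I$ and $b(e)=0$.

*Step 1: a compact set of Fredholm parameters.* Let $\Omega$ be the open set of $\lambda$ for which $M(\lambda)$ is Fredholm of index zero, and let $\Sigma:=\partial\Omega$. For $\mu\in\Sigma$ the operator $M(\mu)$ is not upper semi-Fredholm, since otherwise F2 would give $\mu\in\Omega$. Choose $r\in(0,1)$ with

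$$3r<d(e,\Sigma),\qquad 24\cdot7^nRLr<\epsilon, \tag{6}$$

where the distance to the empty set is $+\infty$. Define

$$O:=\{\lambda\in\Omega:|\lambda|<\kappa,\ d(\lambda,\Sigma)>r\}.$$

This set is open and contains $e$. Its closure is a compact subset of $\Omega$.

*Step 2: reduction to finite dimension.* Surjectivity is an open condition and $\overline O$ is compact. So there are a finite-dimensional subspace $V\supset b(\mathbb R^n)$ and an open set $O'$, with $\overline O\subset O'\subset\Omega$, such that $M(\lambda)X+V=X$ on $O'$. Let $\pi:X\to X/V$ be the quotient map. For $\lambda\in O'$, the operator $\pi M(\lambda)$ is onto and its kernel has dimension $\dim V$. By the implicit function theorem,

$$E:=\{(\lambda,z)\in O'\times X:M(\lambda)z\in V\}$$

is a smooth manifold of dimension $n+\dim V$. Its subset

$$E_0:=\{(\lambda,z)\in E:\lambda\in\overline O,\ \|z\|\leqslant R+6\cdot7^nR\}$$

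is compact. Indeed, if $(\lambda_i,z_i)\in E_0$ and $\lambda_i\to\lambda$, then $\pi M(\lambda)z_i\to0$, and F2 gives a subsequence converging in $E_0$. Hence there is a finite-dimensional subspace $Y_0\subset X$ with $d(z,Y_0)\leqslant R$ for all $(\lambda,z)\in E_0$.

*Step 3: a field of approximate null vectors.* Let $\mu_1,\dots,\mu_p$ be a maximal $r$-separated subset of $\{\mu\in\Sigma:|\mu|\leqslant\kappa+1\}$; it may be empty. Take continuous functions $\rho_i:\mathbb R^n\to[0,1]$ equal to $1$ for $|\lambda-\mu_i|\leqslant2r$ and to $0$ for $|\lambda-\mu_i|\geqslant3r$. Comparing volumes shows that at most $7^n$ of them are non-zero at any one point.

We choose unit vectors $v_i\in X$ and $v_i^*\in X^*$ such that

$$\|M(\mu_i)v_i\|\leqslant Lr,\qquad v_i^*(v_i)\geqslant\tfrac13,\qquad v_i^*|_{Y_0}=0,\qquad v_i^*(v_l)=0\quad(l\ne i).$$

Suppose this has been done for the indices below $i$, and let $Y:=Y_0+\operatorname{span}\{v_l:l<i\}$. Take finitely many norm-one functionals $y_j^*\in X^*$ with $\|y\|\leqslant2\max_j|y_j^*(y)|$ on $Y$. If $w$ lies in all their kernels and $y\in Y$, then $\|y\|\leqslant2\|w-y\|$. Thus $d(w,Y)\geqslant\|w\|/3$.

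Since $M(\mu_i)$ is not upper semi-Fredholm, there is a unit vector $v_i$ with $\|M(\mu_i)v_i\|\leqslant Lr$ that is annihilated by the $y_j^*$ and by $v_1^*,\dots,v_{i-1}^*$. The Hahn–Banach theorem gives a norm-one $v_i^*$ vanishing on $Y$ with $v_i^*(v_i)\geqslant1/3$. This completes the induction.

Now put

$$v(\lambda):=6R\sum_{i=1}^p\rho_i(\lambda)v_i .$$

If $\rho_i(\lambda)\ne0$, then $\|M(\lambda)v_i\|\leqslant4Lr$. By (6), therefore,

$$v(e)=0,\qquad\|v(\lambda)\|\leqslant6\cdot7^nR,\qquad\|M(\lambda)v(\lambda)\|<\epsilon\quad(\lambda\in\mathbb R^n). \tag{7}$$

Moreover,

$$(\lambda,z)\in E_0,\quad d(\lambda,\Sigma)=r\quad\Longrightarrow\quad z+v(\lambda)\notin\overline U. \tag{8}$$

To see this, note that such a $\lambda$ is within $2r$ of some $\mu_i$. Then $\rho_i(\lambda)=1$, and so $v_i^*(z+v(\lambda))\geqslant-R+2R=R$.

*Step 4: the degree argument.* The set

$$W:=\{(\lambda,z)\in E:\lambda\in O,\ z+v(\lambda)\in U\}$$

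is open in $E$, and by (7) it lies in the compact set $E_0$. Define $\Psi:[0,1]\times\overline W\to\mathbb R^n\times V$ by

$$\Psi(t,\lambda,z):=\big(\lambda-\phi(t,z+v(\lambda)),\ M(\lambda)z+b(\lambda)\big).$$

At a zero of $\Psi$, the point $x:=z+v(\lambda)\in\overline U$ satisfies $\lambda=\phi(t,x)$, and hence

$$\|(1-t)x+tG(x)\|=\|M(\lambda)x+b(\lambda)\|=\|M(\lambda)v(\lambda)\|<\epsilon. \tag{9}$$

By (5), $x\in U$. Also $|\lambda|<\kappa$, and $d(\lambda,\Sigma)>r$ by (8). So $\lambda\in O$, and $(\lambda,z)\in W$. Thus $\Psi$ has no zero on $[0,1]\times\partial W$.

The map $\Psi(0,\lambda,z)=(\lambda-e,M(\lambda)z+b(\lambda))$ is smooth, and its only zero is $(e,0)\in W$. Its derivative there is $(\dot\lambda,\dot z)\mapsto(\dot\lambda,\dot z+b(\dot\lambda))$. This is injective, and hence invertible because the dimensions agree. By F3, $\Psi(1,\cdot)$ has a zero. Then (9) gives $x\in U$ with $\|G(x)\|<\epsilon$. □

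A first consequence is an approximate Schauder theorem in which the linear part need be neither compact nor contractive.

**COROLLARY 3.1.** *Let $C\subset X$ be closed, bounded and convex, with non-empty interior. Let $T:C\to C$ have the form $T(x)=A(x)x+c(x)$, where $A:C\to\mathcal L(X)$ and $c:C\to X$ are norm continuous and have relatively norm compact ranges. Then $\inf_{x\in C}\|x-T(x)\|=0$.*

*Proof.* Translation preserves the form of $T$, so we may suppose that $C$ contains a ball of radius $\rho$ about $0$. Let $0<s<1$. For $x\in\partial C$ and $t\in[0,1]$ we have $\|x-tsT(x)\|\geqslant(1-s)\rho$.

A finite net in the range of $(A,c)$ and a partition of unity give a map $T'$ of finite type with $\|T-T'\|\leqslant(1-s)\rho/2$ on $C$. Theorem 3.1 applies to $I-sT'$ on the interior of $C$. It follows that

$$\inf_{x\in C}\|x-T(x)\|\leqslant(1-s)\Big(\rho+\sup_{y\in C}\|y\|\Big).$$

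Let $s\to1$. □

## 4. The Dual Value

We return to the Hilbert space $H$. The next statement concerns arbitrary continuous maps. When the $a_j$ in (4) are constant, it reduces to the known existence of weak approximate fixed points [3, Theorem 2.1].

**PROPOSITION 4.1.** *Assume Q1, and let $T:K\to K$ be norm continuous. Then $\inf_{x\in K}\beta(x,T(x))=0$ for every test function $\beta$.*

*Proof.* Choose $R>1$ with $K\subset B_{R-1}$, and put $S:=T\circ P_K$. We first claim that $\inf_{x\in B_R}\beta(x,S(x))=0$ for every test function (4).

Suppose instead that this infimum is $c>0$. The map

$$G(x):=\sum_j\langle a_j(x),x-S(x)\rangle\,a_j(x)$$

is of finite type on $B_R$, and $\langle G(x),x-S(x)\rangle\geqslant c^2$ there. For $\|x\|=R$ we also have $\langle x,x-S(x)\rangle\geqslant R$. Since $\|x-S(x)\|\leqslant2R$, condition (5) holds on the open ball of radius $R$, while $\|G\|\geqslant c^2/(2R)$ throughout. This contradicts Theorem 3.1 and proves the claim.

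Now let $0<\eta<1$, and let $\beta_\eta$ be given by Lemma 2.2. The claim, applied to $\max\{\beta,\beta_\eta\}$, yields $x\in B_R$ with $\beta(x,S(x))<\eta$ and $d(x,K)<\eta$. The functions $\beta(\cdot,y)$, $y\in K$, have a common Lipschitz constant $L$ on $B_R$, independent of $\eta$. Hence $\bar x:=P_Kx$ satisfies $\beta(\bar x,T(\bar x))\leqslant(1+L)\eta$. □

Browder's selection argument [9] turns this into an inequality of Ky Fan type.

**THEOREM 4.1.** *Assume Q1, and let $f:K\times K\to\mathbb R$ satisfy:*

1. *$f(\cdot,y)$ is norm upper semicontinuous for each $y\in K$.*
2. *$f(x,\cdot)$ is quasiconvex for each $x\in K$.*
3. *For each $\epsilon>0$ there is a test function $\beta$ such that $\beta(x,y)<1$ implies $f(x,y)\geqslant-\epsilon$.*

*Then (EP) has an $\epsilon$-solution for every $\epsilon>0$.*

*Proof.* If there is no $\epsilon$-solution, the relatively open sets $\{x\in K:f(x,y)<-\epsilon\}$, $y\in K$, cover the metric space $K$. Let $(\psi_y)$ be a locally finite partition of unity subordinate to this cover. The map $T(x):=\sum_y\psi_y(x)y$ is continuous from $K$ to $K$. By quasiconvexity, $f(x,T(x))<-\epsilon$ for all $x\in K$. The third assumption then gives $\beta(x,T(x))\geqslant1$ on $K$, contrary to Proposition 4.1. □

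We can now prove the main result.

**THEOREM 4.2.** *Under Q1 and Q2, the optimal value of (D) is $0$. Equivalently,*

$$\sup_{x\in K}\inf_{y\in K}f(x,y)=0.$$

*Proof.* The first two assumptions of Theorem 4.1 follow from Q2. The third is Lemma 2.1 with $D=K$. Thus $\epsilon$-solutions exist for all $\epsilon>0$, and F1 applies. □

Exact solutions need not exist. Let $K$ be the unit ball of $L^2(0,1)$, and take (3) with $F(x)(t)=-tx(t)+(1-t)/2$. A solution would satisfy $F(x)+\lambda x=0$, with $\lambda\geqslant0$ and $\lambda(1-\|x\|)=0$. So $x(t)=(1-t)/(2(t-\lambda))$. For $\lambda<1$ this function is not in $L^2$, and for $\lambda\geqslant1$ its norm is at most $1/2$.

For quadratic polynomial data, we do obtain exact solutions after a small perturbation or under a spectral condition.

**PROPOSITION 4.2.** *Assume Q1 and Q2, with $f$ and the $h_i$ polynomials of degree at most two. Write $\nabla f_x(x)=Ax+b$, and let $Q_i$ be the Hessian of $h_i$.*

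1. *The problem with bifunction $f(x,y)+\langle w,y-x\rangle$ has a solution for a dense set of $w\in H$.*
2. *Suppose that some point satisfies all the constraints strictly, and that $A+\sum_i\lambda_iQ_i$ is upper semi-Fredholm for every $\lambda\in\mathbb R_+^k$. Then (EP) has a solution and (D) attains the value $0$.*

*Proof.* Put $F(x):=Ax+b$. By convexity, $f(x,y)\geqslant\langle F(x),y-x\rangle$ for $x\in K$, so it suffices to treat (3). Theorem 4.2 and Lemma 2.3 give $z_n\in K$ and $u_n\in N_K(z_n)$ with $w_n:=-F(z_n)-u_n\to0$. The point $z_n$ solves the problem perturbed by $w_n$. As the argument works for every $b$, the first statement follows.

For the second, let $h_i(x_0)\leqslant-\sigma<0$ for all $i$. Then $u_n=\sum_i\lambda_i^n\nabla h_i(z_n)$, with $\lambda_i^n\geqslant0$ and $\lambda_i^nh_i(z_n)=0$. Convexity gives $\sigma\sum_i\lambda_i^n\leqslant\langle u_n,z_n-x_0\rangle$, which is bounded. Along a subsequence, therefore, $\lambda^n\to\lambda$ and $(A+\sum_i\lambda_iQ_i)z_n$ converges. By F2, a further subsequence of $(z_n)$ converges to some $z\in K$, and $-F(z)\in N_K(z)$. Dual attainment follows from F1. □

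On a ball, the second statement covers multiplication by $-1+i$ in a complex Hilbert space regarded as real. The symmetric part of this operator is $-I$.

In the next result we count only evaluations of $F$, and we do not estimate the bound.

**PROPOSITION 4.3.** *For each $k\geqslant1$ and $\epsilon>0$ there is a number $\nu(k,\epsilon)$ with the following property. Let $K$ be a product of $k$ Euclidean unit balls of arbitrary dimensions, and let $F(x)=Ax+b$ with $\|A\|,\|b\|\leqslant1$. Then a deterministic method finds an $\epsilon$-solution of (3) from at most $\nu(k,\epsilon)$ evaluations of $F$ on $K$.*

*Proof.* Let $P_1,\dots,P_k$ be the projections onto the factor spaces. A point $x\in K$ is an $\epsilon$-solution exactly when

$$\Delta(x):=\langle F(x),x\rangle+\sum_i\|P_iF(x)\|\leqslant\epsilon.$$

For non-empty words $w$ in the letters $1,\dots,k$, define $b_i:=P_ib$ and $b_{wi}:=P_iAb_w$. These vectors lie in $K$. Let $Y_l$ be the span of those with $|w|\leqslant l$. Evaluating $F$ at $0$ and then at these vectors determines $F$ on $Y_l$. So it suffices to find $l$, depending only on $k$ and $\epsilon$, with $\min_{K\cap Y_l}\Delta\leqslant\epsilon$.

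Suppose that for each $l$ some instance violates this inequality. Pass to a subsequence of instances along which every $\langle b_w,b_{w'}\rangle$ converges. The limits define a semi-inner product on formal finite combinations of the symbols $b_w$. On this space put $b:=\sum_ib_i$ and $Ab_w:=\sum_ib_{wi}$. Let $P_ib_w$ be $b_w$ if $w$ ends in $i$, and $0$ otherwise.

After factoring out null vectors and completing, $A$ is a contraction and the $P_i$ are complementary orthogonal projections. By Theorem 4.2 and continuity, some finite combination $x$ of the $b_w$ satisfies $\Delta(x)<\epsilon$ and $\|P_ix\|<1$ for all $i$. These inequalities involve only finitely many inner products. They therefore hold for the same combination in all late enough instances, where it belongs to $K\cap Y_l$. This is a contradiction. □

We close the section with an application to games. Suppose that each of finitely many players chooses $x_i$ in a set $K_i$ satisfying Q1, and has a cost $c_i(x)$ of quadratic type that is convex in $x_i$. Theorem 4.2, applied to

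$$f(x,y)=\sum_i\big(c_i(y_i,x_{-i})-c_i(x)\big),$$

gives an $\epsilon$-Nash equilibrium for every $\epsilon>0$. The quadratic saddle point example of Ref. [16], when its polyhedra are bounded, is a finite-dimensional zero-sum case.

For an infinite-dimensional case, consider the system $\dot\xi=S\xi+\sum_iC_ix_i$ on $[0,\infty)$, with $S$ a Hurwitz matrix and $\xi(0)$ given. Let the controls obey energy bounds $\|x_i\|_{L^2}\leqslant r_i$, and let $c_i$ be the integral of a non-negative quadratic form in $(\xi,x_i)$. The map from controls to states is bounded but in general not compact. Open-loop $\epsilon$-Nash equilibria nevertheless exist, however strongly the players are coupled.

## 5. Problems with a Duality Gap

Let $H$ be separable and infinite-dimensional, and write $B:=B_1$. Call $G:H\to H$ *elementary* if it is computed by a finite recursion

$$y_j=p_j(x,y_1,\dots,y_{j-1})\quad(1\leqslant j\leqslant\ell),\qquad G(x)=y_\ell, \tag{10}$$

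where the $p_j$ are polynomial maps of degree at most two between separable Hilbert spaces. Elementary maps are polynomials, and so are Lipschitz on bounded sets.

Lipschitz and smooth analogues of the next lemma follow from Refs. [5] and [2]. To obtain a polynomial, we contract the sphere by an infinite regrouping of Eilenberg–Mazur type.

**LEMMA 5.1.** *There are an elementary map $G$ and $\delta\in(0,1)$ such that*

$$\|G(x)\|\geqslant\delta\quad(x\in B),\qquad\langle G(x),x\rangle\geqslant\tfrac12\quad(1-\delta\leqslant\|x\|\leqslant1). \tag{11}$$

*Proof.* For real or complex $z$ put $\alpha(z):=z(1-2\chi(|z|)z)$, where $\chi(r):=\max\{0,4r-3\}$. Then $\alpha(z)=z$ for $|z|\leqslant3/4$, and $\alpha(\pm1)<0$. The only zero of $\alpha$ other than $0$ is the root $r_0\in(3/4,1)$ of $2r\chi(r)=1$. Its index is $-1$ in $\mathbb R$ and $+1$ in $\mathbb C$.

In the closed unit ball $D$ of $\mathbb R\times\mathbb C$, the map $\gamma_1(s,w):=(\alpha(s),\alpha(w))$ has the zeros $(0,0)$, $(r_0,0)$ and $(0,r_0)$. Its degree is thus $1-1+1=1$. By Hopf's theorem [12, Chapter 5] and Tietze's theorem, there is a homotopy $\gamma_t:D\to\mathbb R\times\mathbb C$ from the identity to $\gamma_1$, with no zeros on $\partial D$ and with $\gamma_t(z)=z$ for $|z|\leqslant3/4$.

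Identify $H$ with $\ell^2(\mathbb R)\oplus\ell^2(\mathbb C)$, with coordinates $s_n,w_n$ for $n\geqslant1$. Let $e$ be the unit vector of the coordinate $s_1$. We define three homotopies on $B$:

1. $\mathcal A_t$ applies $\gamma_t$ to each block $(s_n,w_n)$.
2. $\mathcal B_t$ applies $\alpha$ to the block $s_1$, and $\gamma_t$ to each block $(s_{n+1},w_n)$.
3. $\mathcal C_t:=(1-t)\mathcal B_0-te$.

Then $\mathcal A_0=I$, $\mathcal A_1=\mathcal B_1$, $\mathcal B_0=\mathcal C_0$ and $\mathcal C_1=-e$. In either grouping, a point of $B$ has at most one block of norm greater than $3/4$. Hence the homotopies are continuous in $t$ for the supremum norm.

For the same reason, the squared norm of the image of a unit vector is either $1$ or one of

$$|\gamma_t(z)|^2+1-|z|^2,\qquad\big((1-t)\alpha(s)-t\big)^2+(1-t)^2(1-s^2),$$

for some $t\in[0,1]$, $z\in D$ and $s\in[-1,1]$. These are positive continuous functions on compact sets, so they have a positive lower bound.

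Concatenating, we get a homotopy $\mathcal H_t$ with $\mathcal H_t=-e$ for $t\leqslant1/2$ and $\mathcal H_1=I$, uniformly bounded away from zero on the unit sphere. The map

$$G_0(x):=\mathcal H_{\|x\|^2}\big(x/\max\{\|x\|,1/2\}\big)$$

is then bounded away from zero on $B$, and it is the identity on the sphere.

It remains to approximate $G_0$. Let $\mathcal E$ be the linear space of uniform limits on $B$ of elementary maps. By the Weierstrass theorem, it is stable under multiplication by continuous functions of $\|x\|^2$. It is also stable under composition when the inner map sends $B$ into $B$.

Since $\gamma_t$ is the identity near $0$, we can write $\gamma_t(z)=\Gamma_t(z)z$ with a continuous matrix function $\Gamma_t$. Replacing $\Gamma_t$ by a polynomial matrix within $\eta$ of it changes $\mathcal A_t(x)$ by at most $\eta\|x\|$. The resulting map is elementary, because coordinatewise multiplication is a bounded bilinear map on $\ell^2$. Hence $\mathcal A_t\in\mathcal E$, and likewise $\mathcal B_t,\mathcal C_t\in\mathcal E$.

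Piecewise linear interpolation in $t$ now gives $G_0\in\mathcal E$. Any sufficiently close elementary approximation $G$ satisfies (11) for a small enough $\delta$, because $G$ is Lipschitz on $B$. □

**THEOREM 5.1.** *In a separable infinite-dimensional real Hilbert space there exist:*

1. *a polynomial map $T:B\to B$ with $\inf_{x\in B}\|x-T(x)\|>0$;*
2. *a polynomial map $F$ of degree two for which the cubic bifunction (3) has a duality gap on $B$;*
3. *an affine map $F$ and a non-empty closed bounded convex set on which the quadratic bifunction (3) has a duality gap.*

*Proof.* Let $G$ be as in Lemma 5.1.

*Part 1.* By (11) and the boundedness of $G$ on $B$, the map $T:=I-\tau G$ sends $B$ into itself for small $\tau>0$. It satisfies $\|x-T(x)\|\geqslant\tau\delta$.

*Part 2.* With the notation of (10) and $0<\theta\leqslant1$, put

$$K_\theta:=\Big\{(x,y):\|x\|^2+\theta\sum_j\|y_j\|^2\leqslant1\Big\},$$

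$$F(x,y):=\Big(y_\ell,\ \big(y_j-p_j(x,y_1,\dots,y_{j-1})\big)_{j=1}^{\ell}\Big).$$

Suppose that there is no gap on $K_\theta$. By F1 and Lemma 2.3, there are $(x,y)\in K_\theta$ and $\lambda\geqslant0$, with $\lambda=0$ unless $(x,y)\in\partial K_\theta$, such that

$$\|y_\ell+\lambda x\|\leqslant\theta,\qquad\|(1+\lambda\theta)y_j-p_j(x,y_1,\dots,y_{j-1})\|\leqslant\theta\quad(1\leqslant j\leqslant\ell).$$

By induction on $j$, the $y_j$ are bounded independently of $\theta$. If $\lambda>0$, it follows that $\|x\|^2=1-O(\theta)$, and the first inequality bounds $\lambda$ for small $\theta$. A second induction gives $\|y_\ell-G(x)\|=O(\theta)$, and so $\|G(x)+\lambda x\|=O(\theta)$.

For small $\theta$ this contradicts the first inequality in (11) if $\lambda=0$, and the second if $\lambda>0$. Thus there is a gap on some $K_\theta$. A linear change of variables turns $K_\theta$ into the unit ball and preserves both the form (3) and the degree.

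*Part 3.* We use an imitation game, as in Ref. [17]. Let $L$ be a Lipschitz constant of $T$ on $B$. In $H\times H\times\mathbb R$, define

$$K:=\overline{\operatorname{conv}}\{(x,T(x),\|x\|^2):x\in B\},\qquad F(x,u,r):=(-2u,0,1).$$

Consider a convex combination $z=(x,u,r)=\sum_i\theta_i(x_i,T(x_i),\|x_i\|^2)$. Then $u\in B$, so $z':=(u,T(u),\|u\|^2)$ lies in $K$. We have

$$\langle F(z),z-z'\rangle=\sum_i\theta_i\|x_i-u\|^2\geqslant L^{-2}\Big\|\sum_i\theta_iT(x_i)-T(u)\Big\|^2=L^{-2}\|u-T(u)\|^2\geqslant(\tau\delta/L)^2.$$

By continuity, $\langle F(z),z-z'\rangle\geqslant(\tau\delta/L)^2$ for every $z\in K$. Hence there is no $\epsilon$-solution for small $\epsilon$, and F1 gives a gap. □
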